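\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\A}{\mathbf{A}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vzero}{\mathbf{0}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Esym}{\mathcal{E}^{\mathrm{sym}}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{mydef}[theorem]{Definition}

\begin{document}

\title{On the optimal error of {\it a priori} sampling:\\ loop forcing and enhanced propagation time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The entries on a zero forcing set $S$ of a graph $G$ determine every null vector of every matrix with off-diagonal pattern $G$. Kenter and Lin showed that errors in these entries are amplified by a factor of at most $(\kappa\Delta)^\tau$. Here $\tau$ is the propagation time of $S$, $\Delta$ is the maximum degree, and $\kappa$ bounds the ratio between the moduli of two nonzero entries in a row.

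We replace $\tau$ by a parameter $\sigma\le\tau$, the enhanced propagation time. For $\Delta\ge2$ we bound the amplification by a Fibonacci-type number $f_\sigma\le(\kappa\Delta)^\sigma$, which is best possible in terms of $\kappa$, $\Delta$ and $\sigma$. When symmetry is not required, and either $\kappa\ge2$ or the field is $\mathbb C$, we determine the optimal amplification exactly for every $G$ and $S$; it lies between $\kappa^\sigma$ and $f_\sigma$. For real symmetric matrices we determine its exponent as $\kappa\to\infty$, which can be smaller still. We construct minimum zero forcing sets for which $\sigma\le6$ while $\tau$ is linear in the number of vertices.
\end{abstract}

\section{Introduction}

In the zero forcing game \cite{aim} on a graph $G=(V,E)$ with $n$ vertices, a set $S$ starts blue and the other vertices start white. In each round, every blue vertex with exactly one white neighbor {\it forces} that neighbor to turn blue. If all vertices end up blue, then $S$ is a {\it zero forcing set}, and the number of rounds used is its {\it propagation time} $pt(G,S)$ \cite{proptime}.

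Let $F$ be $\mathbb R$ or $\mathbb C$. Write $\mathcal S_F(G)$ for the set of matrices over $F$ whose nonzero off-diagonal entries lie exactly on the edges of $G$. The diagonal is free and, as in \cite{KL}, symmetry is not required. The {\it multiplicative row-support spread} $\kappa'(\A)$ is the largest ratio between the moduli of two nonzero entries in one row of $\A$, with $\kappa'(\vzero)=1$. Kenter and Lin regard $S$ as a set of sensors placed before the matrix is known, and they prove the following.

\begin{theorem}[Kenter and Lin {\cite[Theorem 6]{KL}}]\label{thm:KL}
Let $G$ have maximum degree $\Delta$, and let $S$ be a zero forcing set with $pt(G,S)=\tau$. Suppose $\A\in\mathcal S_F(G)$, $\A\vx=\vzero$ and $\|\vx-\vx'\|_\infty<\varepsilon$. From $\A$ and $\vx'_S$ one can compute $\hat\vx$ with $\hat\vx_S=\vx'_S$ and $\|\vx-\hat\vx\|_\infty\le[\kappa'(\A)\Delta]^\tau\varepsilon$.
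\end{theorem}

They refine this to a bound at each vertex by an {\it error polynomial} in $\kappa'(\A)$ \cite[Theorem 8]{KL}. The largest of these polynomials still has degree at least $\tau$. We know of no later improvement of these estimates. Related work on null vectors and forcing, such as \cite{CF,HL}, describes which entries can vanish and does not bound their sizes. We consider the following problem.

\begin{problem}[The optimal error]\label{prob}
Given $G$, a zero forcing set $S$ and $\kappa\ge1$, find the infimum $\Err_\kappa(G,S)$ of the constants $C$ with this property: for each $\A\in\mathcal S_F(G)$ with $\kappa'(\A)\le\kappa$ there is a map $R:F^S\to F^V$ such that
\[ \|\vx-R(\vx'_S)\|_\infty\le C\,\|\vx_S-\vx'_S\|_\infty\qquad\text{for all }\vx\in\ker\A\text{ and }\vx'_S\in F^S. \]
\end{problem}

The answer uses the color change rule for graphs with loops. For $L\subseteq V$, let $N_L(i)$ be $N[i]$ if $i\in L$ and $N(i)$ otherwise. Row $i$ of $\A$ has support $N_L(i)$ when $L=L(\A):=\{i:\A_{ii}\ne0\}$. Under the {\it $L$-rule}, any vertex $i$, blue or white, forces $k$ if $k$ is the only white vertex in $N_L(i)$. Barioli et al.\ \cite{barioli} maximize the resulting zero forcing number over $L$ to define the enhanced zero forcing number. We do the same for time.

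\begin{mydef}[Enhanced propagation time]
Let $O_L$ be the set of vertices that the $L$-rule eventually colors starting from the empty set. Let $pt_L(G,S)$ be the number of rounds that it needs to color $V$ starting from $S\cup O_L$. The {\it enhanced propagation time} is $\widehat{pt}(G,S)=\max_{L\subseteq V}pt_L(G,S)$.
\end{mydef}

An ordinary force is a force under every $L$-rule, so $\widehat{pt}(G,S)\le pt(G,S)$.

\begin{mydef}[Feasible vectors]
A nonnegative vector $\vu$ is {\it $(L,\kappa)$-feasible} if
\begin{equation}\label{eq:feas}
\vu_k\le\kappa\sum_{j\in N_L(i)\setminus\{k\}}\vu_j\qquad\text{for all }i\in V\text{ and }k\in N_L(i).
\end{equation}
Let $\vu^L$ be the entrywise largest such vector that is at most $1$ on $S$.
\end{mydef}

Lemma \ref{lem:greedy} shows that $\vu^L$ exists and is found by a greedy procedure. For $\Delta\ge2$ and $\kappa\ge1$ define
\[ f_{-1}=f_0=1,\qquad f_t=\kappa\bigl((\Delta-1)f_{t-1}+f_{t-2}\bigr)\quad(t\ge1). \]
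Then $f_t\le(\kappa\Delta)^t$ for $t\ge0$, with strict inequality for $t\ge2$. The exponential growth rate of $f_t$ is less than $\kappa(\Delta-1)+1/(\Delta-1)$.

\begin{theorem}\label{thm:main}
Let $G$ have maximum degree at most $\Delta$, where $\Delta\ge2$. Let $S$ be a zero forcing set with $\widehat{pt}(G,S)=\sigma$, and let $\kappa\ge1$.
\begin{enumerate}
\item[(a)] Suppose $\A\in\mathcal S_F(G)$, $\kappa'(\A)\le\kappa$, $\A\vx=\vzero$ and $\|\vx_S-\vx'_S\|_\infty\le\varepsilon$. From $\A$ and $\vx'_S$ one can compute, in polynomially many arithmetic operations, a vector $\hat\vx$ with $\hat\vx_S=\vx'_S$ and
\[ \|\vx-\hat\vx\|_\infty\le\max\{1,\|\vu^{L(\A)}\|_\infty\}\,\varepsilon\le f_\sigma\,\varepsilon. \]
\item[(b)] If $\kappa\ge2$ or $F=\mathbb C$, then
\[ \kappa^\sigma\ \le\ \Err_\kappa(G,S)=\max_{L\subseteq V}\|\vu^L\|_\infty\ \le\ f_\sigma. \]
\end{enumerate}
\end{theorem}

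Part (a) lowers both the exponent and the base in Theorem \ref{thm:KL}. Part (b) says that, under its hypothesis, no other method of recovery has a smaller worst-case error on any graph. The change of exponent is the main gain. In Section \ref{sec:ex} we give minimum zero forcing sets with $\tau>n/5$ and $\sigma\le6$. We also give graphs of maximum degree $4$ on which, for fixed $\kappa$, the bound in Theorem \ref{thm:KL} is exponential in $n$ and ours is polynomial.

Part (a) applies to symmetric matrices, and Section \ref{sec:sharp} shows that they attain $f_\sigma$. The lower bound in (b) uses matrices that need not be symmetric, and this cannot be avoided. Theorem \ref{thm:sym} gives the exact exponent, as $\kappa\to\infty$, for real symmetric matrices.

Several ingredients come from earlier work. Back substitution along forces, the recursion for its error, a greedy choice of forces, and the Fibonacci recurrence for paths are all in \cite{KL}. The weaker bound $f_\tau$ follows easily from the error polynomials there. Our greedy procedure is an instance of Knuth's generalization of Dijkstra's algorithm \cite{knuth}. The complex case of Proposition \ref{prop:moduli} uses the polygon argument familiar from the Camion--Hoffman theorem \cite{CH}. The passage between recovery errors and sizes of null vectors is standard in optimal recovery \cite{MR}.

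\section{Loop Forcing as a System of Inequalities}

From now on $S$ is a zero forcing set, $\tau=pt(G,S)$ and $\sigma=\widehat{pt}(G,S)$. We use the conventions $\max\emptyset=-\infty$ and $\kappa^{-\infty}=0$.

\subsection{A description of $\sigma$ by labelings}

A {\it labeling} is a map $y:V\to\{-\infty,0,1,2,\dots\}$ with $y\le0$ on $S$. Its {\it height} is $\max_v y_v$. It is {\it $L$-balanced} if
\begin{equation}\label{eq:bal}
y_k\le1+\max_{j\in N_L(i)\setminus\{k\}}y_j\qquad\text{for all }i\in V\text{ and }k\in N_L(i).
\end{equation}
A neighbor $k$ of $i$ {\it dominates at $i$} if $y_k$ is finite and $y_j\le y_k-2$ for all $j\in N(i)\setminus\{k\}$. At most one neighbor dominates at $i$. The labeling is {\it admissible} if, whenever $k$ dominates at $i$, the label $y_i$ is finite and $|y_i-y_k|\le1$.

\begin{lemma}\label{lem:label}
A labeling is admissible if and only if it is $L$-balanced for some $L$. The largest height of an admissible labeling is $\sigma$.
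\end{lemma}

\begin{proof}
Let $y$ be $L$-balanced and let $k$ dominate at $i$. Then \eqref{eq:bal} for $k$ gives $i\in L$ and $y_k\le1+y_i$. The same condition for the member $i$ of $N_L(i)$ gives $y_i\le1+y_k$. Conversely, let $y$ be admissible, and let $L$ consist of the vertices at which some neighbor dominates. For $i\notin L$, condition \eqref{eq:bal} holds because no neighbor dominates. For $i\in L$ with dominating neighbor $k$, it holds because $|y_i-y_k|\le1$ and all other neighbors have labels below $y_k$.

Now fix $L$. Let $T_L$ be $-\infty$ on $O_L$ and $0$ on $S\setminus O_L$. At any other vertex, let it be the round in which the $L$-rule, started from $S\cup O_L$, colors that vertex. If $N_L(i)\setminus\{k\}\subseteq O_L$ for some $k\in N_L(i)$, then $k\in O_L$. If $N_L(i)\setminus\{k\}$ is blue after round $s\ge0$, then $k$ is blue after round $s+1$. So $T_L$ is $L$-balanced.

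Let $y$ be any $L$-balanced labeling. Induction along the forces that produce $O_L$ gives $y=-\infty$ there, and induction on the rounds then gives $y\le T_L$. Finally, $T_L$ has height $pt_L(G,S)$ if that number is positive, and height at most $0$ otherwise. Since the zero labeling is admissible, the largest height is $\sigma$.
\end{proof}

We will also use the following consequence of \eqref{eq:bal}, which does not mention $L$:
\begin{equation}\label{eq:std}
y_k\le1+\max_{j\in N[i]\setminus\{k\}}y_j\qquad\text{for all }i\in V\text{ and }k\in N(i).
\end{equation}
Let $T(v)$ be the round in which ordinary zero forcing colors $v$, with $T=0$ on $S$. Then $T$ also satisfies \eqref{eq:std}.

\subsection{Feasible vectors are null vectors}

\begin{prop}\label{prop:moduli}
Suppose that $\kappa\ge2$, or that $F=\mathbb C$ and $\kappa\ge1$. Every $(L,\kappa)$-feasible vector $\vu$ is a null vector of some $\A\in\mathcal S_F(G)$ with $L(\A)=L$ and $\kappa'(\A)\le\kappa$.
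\end{prop}

\begin{proof}
We choose each row $i$ separately, with entries on $N_L(i)$ of modulus in $[1,\kappa]$. Let $M=\sum_{j\in N_L(i)}\vu_j$. If $M=0$, take all these entries to be $1$, so assume $M>0$. It is enough to split $N_L(i)$ into two parts whose sums $P,Q$ satisfy $Q\le P\le\kappa Q$. We can then put $1$ on the first part and $-P/Q$ on the second.

If some term $\vu_k$ is at least $M/2$, then by \eqref{eq:feas} we may take $\{k\}$ as the first part. Suppose instead that every term is less than $M/2$. If $\kappa\ge2$, list the terms in decreasing order and take the shortest initial segment with sum at least $M/3$. Its sum is less than $2M/3$, because either it has one term or all terms are less than $M/3$. So the segment and its complement have sums within a factor $2$ of each other. If $F=\mathbb C$, no splitting is needed: the terms are the side lengths of a closed polygon, so entries of modulus $1$ can be chosen.
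\end{proof}

\subsection{Computing $\vu^L$}

Start with blue set $S\cup O_L$, and put $\vu=0$ on $O_L$ and $\vu=1$ on $S\setminus O_L$. The {\it cost} of an available force $i\to k$ under the $L$-rule is $\kappa\sum_{j\in N_L(i)\setminus\{k\}}\vu_j$. Perform one force $i\to k$ of least cost, let $\vu_k$ be that cost, and repeat. Since $S$ is a zero forcing set, this colors every vertex.

\begin{lemma}\label{lem:greedy}
For every $\kappa\ge1$, the resulting vector $\vu$ is the largest $(L,\kappa)$-feasible vector that is at most $1$ on $S$.
\end{lemma}

\begin{proof}
An available force $i\to k$ has $k\notin O_L$, so $N_L(i)\setminus\{k\}$ contains a vertex outside $O_L$. By induction, every cost is at least $1$. After $k$ is colored, each available force either was available before or has $\vu_k$ among its terms. In both cases it costs at least $\vu_k$. Hence values are assigned in nondecreasing order.

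Fix $i$ and $k\in N_L(i)$. Inequality \eqref{eq:feas} is clear if $\vu_k=0$, or if $\vu_j\ge\vu_k$ for some other $j\in N_L(i)$. Suppose neither holds. If $k\in S\setminus O_L$, then all the other $j$ have $\vu_j<1$ and lie in $O_L$. This gives $k\in O_L$, a contradiction. So $k$ was colored by the procedure, at a time when all the other $j$ were blue. The force $i\to k$ was then available, and $\vu_k$ is at most its cost. This proves \eqref{eq:feas}.

Any feasible vector vanishes on $O_L$, by induction along the forces that produce $O_L$. If it is at most $1$ on $S$, induction along the chosen forces shows that it is at most $\vu$.
\end{proof}

\section{Proof of the Main Result}

A single force under the $L$-rule can multiply the error by the full factor $\kappa\Delta$, so a direct induction on rounds gives only $(\kappa\Delta)^\sigma$. To obtain $f_\sigma$, we turn a feasible vector into an admissible labeling, which may be balanced for a different set of loops.

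\begin{lemma}\label{lem:growth}
If $\vu$ is $(L,\kappa)$-feasible and at most $1$ on $S$, then $\|\vu\|_\infty\le f_\sigma$.
\end{lemma}

\begin{proof}
The sequence $f_0,f_1,\dots$ is strictly increasing and unbounded, and $\kappa(\Delta-1)f_t\le f_{t+1}$. Define the {\it level} $\ell_v$ to be $-\infty$ if $\vu_v=0$, and otherwise the least $t\ge0$ with $\vu_v\le f_t$. Then $\ell$ is a labeling. Call $i$ a {\it defect} if $\ell$ fails the admissibility condition at $i$.

\smallskip
Claim 1: If $i$ is a defect and its dominating neighbor $k$ has level $s$, then $s\ge3$ and every vertex of $N[i]\setminus\{k\}$ has level $s-2$.
\smallskip

Suppose first that $s\le1$. Then $\vu$ vanishes on $N(i)\setminus\{k\}$. Since $\vu_k>0$, condition \eqref{eq:feas} gives $i\in L$ and $0<\vu_i\le\kappa\vu_k\le f_{s+1}$. Thus $0\le\ell_i\le s+1$, and $i$ is not a defect.

So $s\ge2$. We have $\vu_k>f_{s-1}$, while the other neighbors of $i$ have values at most $f_{s-2}$. If $i\notin L$, then $\vu_k\le\kappa(\Delta-1)f_{s-2}\le f_{s-1}$, which is false. Hence $i\in L$, and
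\[ \vu_i\le\kappa\bigl(f_s+(\Delta-1)f_{s-2}\bigr)\le\kappa\bigl((\Delta-1)f_s+f_{s-1}\bigr)=f_{s+1}. \]
Thus $\ell_i\le s+1$, and since $i$ is a defect, $\ell_i\le s-2$. The set $N[i]\setminus\{k\}$ has at most $\Delta$ vertices, all with values at most $f_{s-2}$. If one of them had value at most $f_{s-3}$, then
\[ \vu_k\le\kappa\bigl((\Delta-1)f_{s-2}+f_{s-3}\bigr)=f_{s-1}, \]
which is false. So all these values lie in $(f_{s-3},f_{s-2}]$. This interval is empty for $s=2$, and Claim 1 follows.

\smallskip
Put $y_v=\ell_v+1$ at defects and $y_v=\ell_v$ elsewhere. Defects have level at least $1$, so they lie outside $S$, and $y$ is a labeling. We check that it is admissible. Let $k$ dominate at $r$ with respect to $y$.

\textbf{Case 1:} $k$ is not a defect. Then $y_k=\ell_k$, and since $\ell\le y$, the vertex $k$ also dominates at $r$ with respect to $\ell$. If $r$ is not a defect, then $|y_r-y_k|=|\ell_r-\ell_k|\le1$. If $r$ is a defect, Claim 1 gives $y_r=y_k-1$.

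\textbf{Case 2:} $k$ is a defect. Then $y_k=\ell_k+1$, and Claim 1 applied at $k$ gives $\ell_r\in\{\ell_k,\ell_k+2\}$. If $\ell_r=\ell_k$, then $y_r\in\{y_k-1,y_k\}$. If $\ell_r=\ell_k+2$, then $r$ has a neighbor of lower level, so by Claim 1 it is not a defect. Hence $y_r=y_k+1$.

Lemma \ref{lem:label} now gives $\ell\le y\le\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Let $L=L(\A)$. Induction along the forces that produce $O_L$ shows that $\vx$ vanishes on $O_L$. Put $\tilde\vx=0$ on $O_L$ and $\tilde\vx=\vx'$ on $S\setminus O_L$. For each force $i\to k$ chosen by the greedy procedure, in order, put
\[ \tilde\vx_k=-\frac1{\A_{ik}}\sum_{j\in N_L(i)\setminus\{k\}}\A_{ij}\tilde\vx_j. \]
The vector $\vx$ satisfies the same equation. By induction,
\[ |\vx_k-\tilde\vx_k|\le\kappa\sum_{j\in N_L(i)\setminus\{k\}}\vu^L_j\,\varepsilon=\vu^L_k\,\varepsilon. \]
Let $\hat\vx$ equal $\vx'$ on $S$ and $\tilde\vx$ elsewhere. This gives the first inequality, and Lemma \ref{lem:growth} gives the second.

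(b) Take an admissible labeling $y$ of height $\sigma$, and an $L$ for which it is balanced. By \eqref{eq:bal}, the vector $(\kappa^{y_v})_{v\in V}$ is $(L,\kappa)$-feasible, and it is at most $1$ on $S$. Hence $\max_L\|\vu^L\|_\infty\ge\kappa^\sigma\ge1$. Part (a) now gives $\Err_\kappa(G,S)\le\max_L\|\vu^L\|_\infty\le f_\sigma$.

For the reverse inequality, suppose that $\kappa'(\A)\le\kappa$, $\A\vz=\vzero$ and $\|\vz_S\|_\infty\le1$. The measurement $\vx'_S=\vzero$ is within $1$ of both $\vz_S$ and $-\vz_S$. Any value of $R(\vzero)$ is at distance at least $\|\vz\|_\infty$ from one of $\pm\vz$. Therefore
\begin{equation}\label{eq:two}
\Err_\kappa(G,S)\ge\|\vz\|_\infty.
\end{equation}
By Proposition \ref{prop:moduli}, we may take $\vz=\vu^L$ for any $L$.
\end{proof}

\section{Notes on Theorem \ref{thm:main}}

\subsection{The bound $f_\sigma$ is attained by symmetric matrices}\label{sec:sharp}

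Fix $\Delta\ge2$, $\kappa\ge1$ and $t\ge1$. Take layers $X_{-1},X_0,\dots,X_t$ of $\Delta-1$ vertices each. Join consecutive layers by perfect matchings, and make $X_0,\dots,X_{t-1}$ cliques.

Let $w_s=(-\kappa)^{-s}$, and give this weight to the matching between $X_s$ and $X_{s+1}$. For $0\le s<t$, let every entry of the block $X_s\times X_s$ be $w_{s-1}$, including the diagonal. Put $-w_{-1}$ on the diagonal in $X_{-1}$, and $0$ on the diagonal in $X_t$. Let $\vz$ equal $f_s$ on $X_s$. The rows in $X_{-1}$ annihilate $\vz$. So do the rows in $X_s$ for $0\le s<t$, because
\[ w_{s-1}f_{s-1}+(\Delta-1)w_{s-1}f_s+w_sf_{s+1}=w_s\bigl(f_{s+1}-\kappa(\Delta-1)f_s-\kappa f_{s-1}\bigr)=0. \]
Glue two copies of this graph along $X_t$, and negate all entries in the second copy. Then the rows in $X_t$ annihilate $\vz$ as well.

The resulting graph has maximum degree $\Delta$, and the matrix is real symmetric with spread $\kappa$. Let $S$ consist of both copies of $X_{-1}\cup X_0$. Then $\tau\le t$, $\|\vz_S\|_\infty=1$ and $\|\vz\|_\infty=f_t$. By \eqref{eq:two} and Theorem \ref{thm:main}(a), we get $\sigma=\tau=t$, and the optimal error constant is exactly $f_t$.

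\subsection{When the propagation time is the right exponent}

Suppose that each vertex $i\notin S$ has a neighbor $j$ with $T(j)\ge T(i)-1$. Together with \eqref{eq:std}, this makes $T$ balanced when $L$ is the set of non-isolated vertices. Hence $\sigma=\tau$. An example is $H\,\square\,P_m$ with $S$ an end copy of $H$.

The gain in other cases comes from the fact that $\kappa'$ also keeps nonzero diagonal entries from being small. The proof of Theorem \ref{thm:KL} does not use this. It needs only $|\A_{ij}|\le\kappa|\A_{ik}|$ for $j\in N[i]$ and $k\in N(i)$. For that larger class of matrices and $\kappa\ge2$, the optimal constant is at least $\kappa^\tau$ for every $G$ and $S$.

To see this, put $\vz_v=\kappa^{T(v)}$. If $\vz_i\le\kappa\sum_{j\in N(i)}\vz_j$, then by \eqref{eq:std} the inequalities \eqref{eq:feas} hold in row $i$ with a loop, and we choose this row as in Proposition \ref{prop:moduli}. Otherwise we put $1$ on $N(i)$ and $-\sum_{j\in N(i)}\vz_j/\vz_i$ on the diagonal. The argument for \eqref{eq:two} then applies.

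\section{Beyond Loop Forcing: Symmetric Matrices}

Define $\Esym_\kappa(G,S)$ as in Problem \ref{prob}, allowing only real symmetric matrices. Symmetry creates cancellations between different rows. Let $E_L$ be $E$ together with a loop $ii$ at each $i\in L$. If $\A$ is symmetric with $L(\A)=L$ and $\A\vz=\vzero$, then for every $\phi:V\to\{0,\pm1\}$,
\begin{equation}\label{eq:green}
0=\sum_{i\in V}\phi_i\vz_i(\A\vz)_i=\sum_{ij\in E}(\phi_i+\phi_j)\A_{ij}\vz_i\vz_j+\sum_{i\in L}\phi_i\A_{ii}\vz_i^2.
\end{equation}
We show that these identities are the only further constraints on the exponent. Call a finite family in $\mathbb R\cup\{-\infty\}$ {\it tied} if its maximum is $-\infty$ or is attained at least twice.

\begin{mydef}[Symmetric profile]
A {\it profile} consists of a set $L\subseteq V$, a map $a:E_L\to\mathbb R$, and a map $y:V\to\mathbb R\cup\{-\infty\}$ that is at most $0$ on $S$ and not identically $-\infty$, such that:
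\begin{enumerate}
\item[(i)] $|a_{ij}-a_{ik}|\le1$ for all $i$ and all $j,k\in N_L(i)$;
\item[(ii)] for each $i$, the family $(a_{ij}+y_j)_{j\in N_L(i)}$ is tied;
\item[(iii)] for each $\phi:V\to\{0,\pm1\}$, the family of terms $a_{ij}+y_i+y_j$, indexed by the $ij\in E_L$ with $\phi_i+\phi_j\ne0$, is tied.
\end{enumerate}
Let $\rho(G,S)$ be the supremum of $\max_v y_v$ over all profiles.
\end{mydef}

\begin{theorem}\label{thm:sym}
For every graph $G$ and zero forcing set $S$, the number $\rho=\rho(G,S)$ is rational and $0\le\rho\le\sigma$. There are constants $c,C>0$, depending on $G$ and $S$, such that for all sufficiently large $\kappa$,
\[ c\,\kappa^\rho\le\Esym_\kappa(G,S)\le C\,\kappa^\rho. \]
\end{theorem}

Step 2 below adapts the standard description of a tropical linear space by the flats of its matroid (see \cite{AK}). Step 3 uses Hoffman's error bound \cite{hoffman}: if a finite system of linear inequalities has a solution, there is a constant $H$ such that any point violating each inequality by at most $\eta$ lies within $H\eta$ of a solution in the maximum norm.

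\begin{proof}
{\it Step 1: Reduction to null vectors.} We claim that $\Esym_\kappa(G,S)$ is the supremum of $\|\vz\|_\infty$ over real symmetric $\A\in\mathcal S_{\mathbb R}(G)$ with $\kappa'(\A)\le\kappa$ and over $\vz\in\ker\A$ with $\|\vz_S\|_\infty\le1$. One inequality is proved as in \eqref{eq:two}. For the other, the map $\vz\mapsto\vz_S$ is injective on $\ker\A$. So each $\vz_v$ is a linear functional of $\vz_S$ whose norm is at most the supremum. Extend these functionals to $\mathbb R^S$ with the same norms, by the Hahn--Banach theorem, and take them as the coordinates of $R$.

\smallskip
{\it Step 2: The lower bound.} Fix a profile. Let $W=\{v:y_v>-\infty\}$, and let $E_W$ consist of the members of $E_L$ with all ends in $W$. For $e=ij\in E_W$, put $b_e=a_{ij}+y_i+y_j$, and let $\mathbf m_e\in\mathbb R^V$ be the indicator vector of $\{i,j\}$.

\smallskip
Claim 2: $\mathbf m_e$ lies in the span of the $\mathbf m_g$ with $g\in E_W\setminus\{e\}$ and $b_g\ge b_e$.
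\smallskip

If not, there is $\psi\in\mathbb R^V$ such that $\psi_i+\psi_j$ is nonzero for $ij=e$ and zero for all those $g$. Let $\mu>0$ be the largest value of $|\psi|$ at an end of $e$. Let $\phi_v$ be the sign of $\psi_v$ when $|\psi_v|=\mu$, and $0$ otherwise. Then $\phi_i+\phi_j$ is again nonzero for $e$ and zero for those $g$. So $b_e$ is the unique maximum of the family in (iii). This contradiction proves the claim.

Thus for each $e\in E_W$ there is $\mathbf w^e\in\mathbb R^{E_W}$, supported on $\{g:b_g\ge b_e\}$, with $\mathbf w^e_e=1$ and $\sum_g\mathbf w^e_g\mathbf m_g=\vzero$. Choose real numbers $\xi_e$, outside finitely many hyperplanes, so that $\sum_{e:\,b_e=b_g}\xi_e\mathbf w^e_g\ne0$ for every $g$. For large $\theta$ put
\[ \mathbf B=\sum_{e\in E_W}\xi_e\theta^{b_e}\mathbf w^e,\qquad \vz_v=\theta^{y_v},\qquad \A_{ij}=\A_{ji}=\frac{\mathbf B_{ij}}{\vz_i\vz_j}\quad(ij\in E_W). \]
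As $\theta\to\infty$, each $\theta^{-b_g}\mathbf B_g$ has a nonzero limit. Hence so does $\theta^{-a_g}\A_g$ for $g\in E_W$. For $i\in W$, the number $\vz_i(\A\vz)_i$ is the $i$-th coordinate of $\sum_g\mathbf B_g\mathbf m_g$, which is zero. The entries still to be chosen do not affect this, since $\vz$ vanishes outside $W$.

For each $i\notin W$ with a neighbor in $W$, choose $k\in N(i)\cap W$ maximizing $a_{ik}+y_k$, and put
\[ \A_{ik}=\A_{ki}=-\sum_{j\in(N(i)\cap W)\setminus\{k\}}\theta^{a_{ij}+y_j-y_k}. \]
By (ii), this has modulus between $\theta^{a_{ik}}$ and $n\theta^{a_{ik}}$. Give every remaining $e\in E_L$ the entry $\theta^{a_e}$.

Now $\A$ is symmetric, $\A\vz=\vzero$ and $\|\vz_S\|_\infty\le1$. By (i), $\kappa'(\A)\le C_0\theta$ for a constant $C_0$ and all large $\theta$. Taking $\theta=\kappa/C_0$ gives
\[ \Esym_\kappa(G,S)\ge(\kappa/C_0)^{\max y}\qquad\text{for all large }\kappa. \]
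Comparison with Theorem \ref{thm:main}(a) as $\kappa\to\infty$ shows that $\max y\le\sigma$.

\smallskip
{\it Step 3: The upper bound.} Fix $L$ and a nonempty set $W$ on which $y$ is to be finite. In each family from (ii) and (iii) that has finite terms, select two distinct finite terms $P_1,P_2$, if this is possible for all of them. Impose $P_1=P_2$ and $P_2\ge P$ for the other finite terms $P$, together with (i) and $y\le0$ on $S\cap W$. These conditions define a rational polyhedron in the variables $(y|_W,a)$, and it contains the origin. There are finitely many such polyhedra, and their union is the set of all profiles.

Let $\kappa>1$, and let $\A$ and $\vz\ne\vzero$ be as in Step 1. Put $L=L(\A)$, $y_v=\log_\kappa|\vz_v|$ and $a_{ij}=\log_\kappa|\A_{ij}|$. Then (i) holds and $y\le0$ on $S$. Each family in (ii) or (iii) corresponds to a vanishing sum, namely a row of $\A\vz$ or \eqref{eq:green}. This sum has at most $n^2$ terms, with coefficients $\pm1$ or $\pm2$. So if the family has a finite term, it has at least two, and its two largest terms differ by at most $\eta=\log_\kappa(2n^2)$.

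Select these two terms in each family. Then $(y|_W,a)$ violates the inequalities of one of our polyhedra by at most $\eta$. Let $H$ be the largest Hoffman constant of the finitely many systems. There is a profile within $H\eta$ of $(y|_W,a)$, so
\[ \|\vz\|_\infty\le\kappa^{\rho+H\eta}=(2n^2)^H\kappa^\rho. \]
Applied to the Laplacian of $G$ and the all-ones vector, this argument also shows that at least one of the polyhedra exists, so $\rho\ge0$. Finally, $\rho$ is the largest value of finitely many bounded rational linear programs. It is therefore rational and attained by a profile, to which we apply Step 2.
\end{proof}

\section{Examples and Constructions}\label{sec:ex}

To {\it add a sensor on} a set $X$ means to add a new vertex adjacent to the members of $X$. In each example, $S$ is the set of sensors.

\subsection{A frame for two examples}

Let $m\ge4$ be even. Take vertices $v_1,\dots,v_m$ and $h,c_0,\dots,c_m$. Add a sensor on each of the sets
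\[ \{v_1\},\quad \{v_j,v_{j+1}\}\ (1\le j<m),\quad \{v_m,h\},\quad \{h,c_j\}\ (0\le j\le m),\quad \{v_j,h,c_0\}\ (1\le j\le m), \]
and make $S\cup\{v_1\}$ a clique. There are $n=5m+4$ vertices. We complete the graph in two ways.
\begin{itemize}
\item For $G_1$, add the edges $v_jc_j$ and $v_jh$ for $1\le j\le m$.
\item For $G_2$, and for $1\le s\le m/2$, add the edge $v_{2s}h$ and all four edges between $\{v_{2s-1},v_{2s}\}$ and $\{c_{2s-1},c_{2s}\}$.
\end{itemize}

In both graphs, each $v_j$ has at least two neighbors among $h,c_1,\dots,c_m$, so it cannot force while these are all white. Hence $T(v_j)=j$, $T(h)=m+1$ and $T(c_j)=m+2$, which gives $\tau=m+2$. The zero forcing number is at least the tree-width \cite{barioli}, and the clique makes the tree-width at least $|S|$. So $S$ is a minimum zero forcing set.

Let $y:V\to\mathbb R\cup\{-\infty\}$ satisfy \eqref{eq:std} and be at most $0$ on $S$. Put $y^*=\max\{y,1\}$. Applying \eqref{eq:std} at the sensors shows that $y^*_{v_1}=1$, and that $y^*$ changes by at most $1$ between consecutive terms of $v_1,\dots,v_m,h$. It also gives
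\begin{equation}\label{eq:frame}
|y^*_{c_j}-y^*_h|\le1\quad(0\le j\le m),\qquad \max_v y_v\le y^*_h+2.
\end{equation}

\subsection{Minimum zero forcing sets with $\sigma\le6$ and $\tau>n/5$}

Let $y$ be an admissible labeling of $G_1$. If $y_{v_j}\le1$ for all $j$, then $y^*_h\le2$. Otherwise $y_{v_j}=2$ for some $j$. The only other neighbor of $c_j$ is a sensor, so $v_j$ dominates at $c_j$. Hence $y_{c_j}\le3$, and $y^*_h\le4$. By \eqref{eq:frame} and Lemma \ref{lem:label}, $\sigma\le6$.

Theorem \ref{thm:main} therefore bounds the error by $(\kappa n)^6\varepsilon$. Both Theorem \ref{thm:KL} and the error polynomials of \cite{KL} give bounds of at least $\kappa^{m+2}\varepsilon$ for a matrix of spread $\kappa$.

\subsection{Graphs with $\rho\le12$ and $\sigma=\tau>n/5$}

In $G_2$ the labeling $T$ is admissible. By \eqref{eq:std}, it could fail only at a vertex colored at least two rounds after all its neighbors, and such a vertex must be some $c_j$. No neighbor dominates at $c_0$, since it is adjacent only to sensors and to more than one. No neighbor dominates at $c_{2s-1}$ or $c_{2s}$, since the two largest neighboring labels are $2s-1$ and $2s$. Thus $\sigma=\tau=m+2$.

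Now take a profile of $G_2$. Conditions (i) and (ii) imply \eqref{eq:bal}, and hence \eqref{eq:std}. Suppose that $\gamma:=y_h>10$. Since $y^*_{v_2}\le2$ and $y^*_{v_m}>9$, there is a least $s$ with $\beta:=y_{v_{2s}}>3$. Then $\beta\le5$ and $y_{v_{2s-1}}\le\beta+1$.

If $c\in\{c_{2s-1},c_{2s}\}$ had a loop, \eqref{eq:bal} would give $y_c\le\beta+2\le7$, contrary to \eqref{eq:frame}. So neither has a loop. Let $\phi$ be $1$ on $c_{2s-1},c_{2s}$, let it be $-1$ on $v_{2s-1},v_{2s}$, and let it be $0$ elsewhere. By (i), $a$ is at most $a_e+2$ on the edges at these two $c$'s, and at most $a_e+3$ on the edges and loops at these two $v$'s, where $e=v_{2s}h$. The family in (iii) consists of:
\begin{itemize}
\item the term of $e$, which equals $a_e+\beta+\gamma$;
\item the terms of edges from the two $c$'s to sensors, each at most $a_e+\gamma+3$;
\item the terms of loops at the two $v$'s and of edges from them to sensors, each at most $a_e+2\beta+5$.
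\end{itemize}
Since $\beta>3$ and $\gamma>\beta+5$, the first term is the unique maximum, contrary to (iii). Hence $y_h\le10$, and \eqref{eq:frame} gives $\rho\le12$.

So as $\kappa\to\infty$, the optimal error constant on $G_2$ has order $\kappa^{m+2}$ for general matrices and is $O(\kappa^{12})$ for real symmetric ones.

\subsection{Polynomial error at maximum degree $4$}

Let $m=2^d$ with $d\ge1$. Take a complete binary tree of depth $d$, with root $r$ and leaves $h_1,\dots,h_m$. Replace each of its edges by a sensor on the two ends. Add vertices $v_j,c_j$ and edges $v_jc_j,v_jh_j$ for $1\le j\le m$. Add sensors on
\[ \{v_1\},\qquad \{v_j,v_{j+1}\}\ (1\le j<m),\qquad \{v_m,r\},\qquad \{h_j,c_j\}\ (1\le j\le m). \]
This graph has $n=8m-2$ vertices and maximum degree $4$. Ordinary forcing colors $v_1,\dots,v_m$ one at a time, then the tree level by level, and then the $c_j$. So $\tau=m+d+2>n/8$.

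Let $y$ be admissible. By \eqref{eq:std}, $y_{v_1}\le1$, and $\max\{y,0\}$ differs by at most $1$ on any pair that carries a sensor. If $y_{v_j}\le1$ for all $j$, the height is at most $d+3$. Otherwise $y_{v_j}=2$ for some $j$, and $v_j$ dominates at $c_j$. Then $y_{c_j}\le3$ and $y_{h_j}\le4$. It follows that $y\le2d+4$ on the tree and $y_{c_i}\le2d+5$ for all $i$. Finally, \eqref{eq:std} at $c_i$ gives $y_{v_i}\le2d+6$.

Thus $\sigma\le2d+6=2\log_2(n+2)$, and Theorem \ref{thm:main}(a) gives
\[ \Err_\kappa(G,S)\le(n+2)^{4+2\log_2\kappa}. \]
The corresponding bound from Theorem \ref{thm:KL} exceeds $(4\kappa)^{n/8}$.

\section{Discussion}

Two parts of the problem remain open. For real matrices with $1\le\kappa<2$, Theorem \ref{thm:main} gives only an upper bound on $\Err_\kappa(G,S)$, because a feasible row may admit no suitable choice of signs. For real symmetric matrices, Theorem \ref{thm:sym} determines the exponent but not the constant. Must $\rho$ be an integer?

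Once $\A$ is known, the recovery and its error bound take polynomially many operations. Comparing sensor sets in advance requires a maximum over all sets of loops. What is the complexity of computing $\widehat{pt}(G,S)$?

Kenter and Lin ask for a meaningful objective to replace $|S|+pt(G,S)$ in throttling. For $\kappa\ge2$, Theorem \ref{thm:main} shows that $\log\Err_\kappa(G,S)$ lies between $\sigma\log\kappa$ and $\sigma\log(\kappa\Delta)$. This suggests studying $|S|+\widehat{pt}(G,S)$, which weighs the number of sensors against the precision that is lost in the worst case.

\end{document}
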